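\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{defin}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{as}{Assumption}

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\S{\mathcal{S}}
\def\L{\mathcal{L}}
\def\Lb{\overline{\mathcal{L}}}
\def\eps{\varepsilon}
\def\dist{\mathrm{dist}}
\def\mer{\hfill $\circ$}

\title{Feedback Redesign for ISS and Integral ISS of Control-affine Switched Systems under Switching Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stabilized control-affine system can be made input-to-state stable (ISS) with respect to actuator errors by adding a state feedback. The proof of this theorem of Sontag requires a Lyapunov function, and a suitable one may fail to exist under constrained switching. We extend the theorem to switched systems having finitely many time-invariant subsystems with locally Lipschitz drifts and continuous input matrices. For every set of admissible switching signals, global uniform asymptotic stability can be upgraded to ISS with any prescribed gain, and to integral ISS, by a feedback that depends only on the state, the active mode and the time since the last switch. A smooth feedback of the state and the mode alone yields ISS and integral ISS if the set has an average dwell time and allows the intervals between switches to be lengthened. This covers the standard dwell-time and average dwell-time classes. For recurrent sets with a dwell time, the lengthening condition is also necessary for such a static redesign to exist for every system of the class considered.
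\end{abstract}

\section{Introduction}
\label{sec:intro}

Input-to-state stability (ISS) \cite{sontag89} and integral ISS (iISS) \cite{sontag98} quantify the robustness of a nonlinear system to inputs of bounded amplitude and of bounded energy. Neither follows from asymptotic stability of the unforced system. The paper that introduced ISS showed, however, that feedback closes this gap: if a control-affine system has been globally stabilized by a smooth feedback, then an additional smooth feedback makes it ISS with respect to actuator errors \cite{sontag89}. The added term points against the derivative of a Lyapunov function along the input directions. The extension to asymptotically controllable systems \cite{mrs04} uses a control-Lyapunov function in the same way.

For a switched system, stability is required uniformly over a set of admissible switching signals. Under arbitrary switching there is a common Lyapunov function \cite{mg00}, and the redesign carries over. Haimovich and Mancilla-Aguilar \cite{hm18} considered general sets, which need not be closed under concatenation. They proved that iISS is equivalent to zero-input stability together with a bounded-energy bounded-state property, and that an iISS system may have no storage function at all. Their results lead to the question studied here. When zero-input stability holds, can feedback supply the missing property, although there is no Lyapunov function to differentiate?

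The available converse theorems give partial answers. For signals generated by a well-posed hybrid automaton, \cite{ctg08} provides a Lyapunov function, and hence a redesign, that depends on the whole state of the automaton. For dwell-time constraints there are Lyapunov functions of the state and the mode alone \cite{wirth05,dr24}. The inequalities linking them involve the unforced flow over a whole dwell interval, and an added feedback changes this flow. Inequalities that are free of the flow characterize a stronger stability property \cite{drt24}. For discrete-time linear systems under arbitrary switching, it was recently shown that memory does not help stabilization \cite{aldg26}. We know of no redesign without added controller states that is valid for general switching constraints, and of no static one for the dwell-time class.

Our first result is that the redesign is possible for \emph{every} set of switching signals, when the subsystems are finitely many, time-invariant and control-affine. However much of the past the constraint involves, the feedback needs only the state, the active mode and the time since the last switch. If the set has an average dwell time, a periodic clock can replace this timer. Our second result concerns static feedback, which uses the state and the mode alone. For sets with an average dwell time, a smooth static redesign exists whenever the intervals between switches may be lengthened. Among recurrent sets with a dwell time, this condition characterizes those for which a static redesign always exists. The relevant property is therefore closure under lengthening, and not closure under concatenation. The necessity proof uses an input matrix that is only H\"older continuous. We also give a smooth counterexample under minimum and maximum dwell times, the type of constraint in the inverter example of \cite{hm18}, and a polynomial example with fast switching in which a clock cannot replace the timer.

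The redesign keeps each disturbed trajectory close to an undisturbed one with the same initial state. Integral sliding modes \cite{us96} and disturbance observers \cite{fk08} achieve this by means of additional controller states. We use instead a finely corrugated feedback that travels with the unforced flow and traps the state in the nearest trough. Periodic switching functions appear in sliding mode control \cite{drakunov93}, and our estimates use small oscillating correctors like those of homogenization theory \cite{evans89}. The main technical point is to combine the local corrugations into one feedback, with no rank or involutivity assumption.

Section~\ref{sec:prel} contains the definitions. Section~\ref{sec:timer} treats arbitrary sets of signals and Section~\ref{sec:static} treats static feedback. The two examples are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

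\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $'$ for transposition. Smooth means $C^\infty$. The classes $\K$, $\Ki$ and $\KL$ are the usual classes of continuous comparison functions. The fractional part of $t$ is $\{t\}$, and $1_Z$ is the indicator of $Z$. For a vector $u$ and $\rho\ge0$, we set $[u]_\rho=|u|$ if $|u|>\rho$ and $[u]_\rho=0$ otherwise. The time variable is often omitted in integrals.

\section{Preliminaries}
\label{sec:prel}

\subsection{Switched systems with actuator errors}

We study the system
\begin{align}
\label{eq:sys}
\dot x=f_\sigma(x)+g_\sigma(x)(v+u),
\end{align}
with state $x\in\R^n$, control $v\in\R^m$ and actuator error $u\in\R^m$. The function $u$ is measurable and locally essentially bounded. The switching signal $\sigma:\R_{\ge0}\to\Gamma$ is piecewise constant and right continuous, with finitely many switches in each bounded interval. It belongs to a given nonempty set $\S$.

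\begin{as}
\label{as:A}
The set $\Gamma$ is finite. For each $i\in\Gamma$, $f_i$ is locally Lipschitz, $f_i(0)=0$, and $g_i$ is continuous.\mer
\end{as}

These are the conditions placed on control-affine systems in \cite{hm18}, specialized to finitely many time-invariant subsystems. A preliminary stabilizing feedback of the state and the mode is regarded as part of $f_i$.

Let $\tau_\sigma(t)$ be the time elapsed since the last switch in $[0,t]$, with $\tau_\sigma(t)=t$ if there is none. We call a feedback
\begin{itemize}
\item \emph{static} if $v=k(x,\sigma(t))$;
\item \emph{time-varying} if $v=k(t,x,\sigma(t))$;
\item a \emph{timer feedback} if $v=k(\tau_\sigma(t),x,\sigma(t))$.
\end{itemize}
In all cases $k$ is Borel measurable, locally bounded and continuous in $x$. Closed-loop solutions then exist in the sense of Carath\'eodory. They need not be unique, and the estimates below are required of all of them.

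\subsection{Uniform stability properties}

\begin{defin}
System \eqref{eq:sys} is zero-input globally uniformly asymptotically stable (0-GUAS) with respect to (w.r.t.) $\S$ if there is $\beta\in\KL$ such that, for $v=u=0$, all $\sigma\in\S$ and all $t\ge t_0\ge0$,
\begin{align}
\label{eq:guas}
|x(t)|\le\beta(|x(t_0)|,t-t_0).
\end{align}
\end{defin}

\begin{defin}
A closed loop is ISS w.r.t.\ $\S$ with gain $\gamma\in\Ki$ if its maximal solutions are forward complete and, for some $\tilde\beta\in\KL$, all $u$, all $\sigma\in\S$ and all $t\ge t_0\ge0$,
\begin{align*}
|x(t)|\le\tilde\beta(|x(t_0)|,t-t_0)+\gamma\Big(\operatorname*{ess\,sup}_{[t_0,t]}|u|\Big).
\end{align*}
It is iISS w.r.t.\ $\S$ if the same holds with the last term replaced by $\alpha\big(\int_{t_0}^t\chi(|u|)\big)$, for some $\alpha,\chi\in\K$.
\end{defin}

For switched systems ISS does not imply iISS without further conditions \cite{hm19}, so both properties will be proved.

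\subsection{Sets of switching signals}

The set $\S$ \emph{has dwell time} $d>0$ if any two switches of a signal in $\S$ are at least $d$ apart. It \emph{has an average dwell time} \cite{hm99} if there are $N_*,\tau_*>0$ such that every $\sigma\in\S$ has at most $N_*+T/\tau_*$ switches in any interval of length $T$. In neither case need $\S$ contain all such signals.

A \emph{word} is a finite sequence of \emph{pieces} $(i_1,t_1),\dots,(i_p,t_p)$, with modes $i_l\ne i_{l+1}$ and durations $t_l>0$. We identify it with the corresponding function on $[0,t_1+\dots+t_p)$. It \emph{occurs} in $\sigma$ at time $t_0$ if it is a restriction of $\sigma(t_0+\cdot)$. Let $\L$ be the set of words that occur in signals of $\S$. Let $\Lb$ be the set of words that are limits of words of $\L$ having the same sequence of modes.

\begin{defin}
The set $\S$ is \emph{stretchable} if increasing the duration of any piece of a word of $\Lb$ gives a word of $\Lb$. It is \emph{recurrent} if each word of $\L$ occurs at arbitrarily large times in some signal of $\S$.
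\end{defin}

The set of all signals with a given dwell time is stretchable, and so is the set of all signals with given $N_*$ and $\tau_*$. This remains true with mode-dependent dwell times or with a graph of allowed transitions. A set with a maximum dwell time is not stretchable.

By continuous dependence of solutions on the durations, \eqref{eq:guas} also holds when $\sigma(t_0+\cdot)$ is given on $[0,t-t_0)$ by a word of $\Lb$.

\section{Redesign under arbitrary constraints}
\label{sec:timer}

\begin{teo}
\label{thm:timer}
Let Assumption~\ref{as:A} hold and let \eqref{eq:sys} be 0-GUAS w.r.t.\ an arbitrary set $\S$, with $\beta$ as in \eqref{eq:guas}. Let $\gamma\in\Ki$ and $\rho(r)=\gamma^{-1}(\beta(4r,0)+4r)$.
\begin{enumerate}[a)]
\item There is a timer feedback for which the closed loop is ISS with gain $\gamma$ and iISS, both w.r.t.\ $\S$.
\item If $\S$ has an average dwell time, the same is achieved by a time-varying feedback of period one.
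\end{enumerate}
In both cases $k$ is smooth in $x$ for $x\ne0$ and satisfies $|k|\le3\sqrt m\,\rho(|x|)$, and $\tilde\beta$ depends only on $\beta$.
\end{teo}

The proof rests on two lemmas. The first says that a memoryless feedback can almost cancel the integrated effect of the error. Throughout, $M:=1+3\sqrt m$.

\begin{lema}
\label{lem:pin}
Let $\Omega\subset\R^q$ be open, and let $F:\Omega\to\R^q$, $G:\Omega\to\R^{q\times m}$ and $\rho,\eps:\Omega\to\R_{>0}$ be continuous. Suppose that at each point of $\Omega$ there is a row vector $c$ such that
\begin{align}
\label{eq:clock}
cF=1,\qquad M\rho|cG|<\tfrac12,\qquad M\rho|cG||F|<\eps.
\end{align}
Then there is a continuous $C:\Omega\to\R_{>0}$ with the following property. For every continuous $\eta:\Omega\to\R_{>0}$ there is a smooth $k:\Omega\to\R^m$, with $|k|\le3\sqrt m\,\rho$, such that every solution $z:[s,t]\to\Omega$ of $\dot z=F(z)+G(z)(k(z)+u)$ satisfies
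\begin{multline}
\label{eq:pin}
\Big|z(t)-z(s)-\int_s^tF(z)\Big|_\infty\le\eta(z(s))+\eta(z(t))\\
+\int_s^t\big(2\eps(z)+C(z)[u]_{\rho(z)}\big).
\end{multline}
\end{lema}

Condition \eqref{eq:clock} says that $cz$ is locally a clock on which inputs of size $M\rho$ have little effect. To see the mechanism, take $\dot x=1+v+u$ with $|u|\le1$, and $v=-2\sin(N(x-t))$. The quantity $x-t$ cannot increase through a point where the sine is $1$, nor decrease through a point where it is $-1$. It therefore stays within $2\pi/N$ of its initial value, which the feedback does not know.

The second lemma converts estimates like \eqref{eq:pin} into global ones. For $j\in\Z$ put
\begin{align*}
r_j=2^j,\quad R_j=\beta(r_j,0)+r_j,\quad K_j=\{x:r_{j-1}\le|x|\le R_j\}.
\end{align*}
Choose $T_j\ge1$ with $\beta(r_j,T_j)\le r_j/4$. Let $L_j$ be a Lipschitz constant for all the $f_i$ on $\{|x|\le R_j\}$, and set $\delta_j=r_je^{-L_jT_j}/8$.

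\begin{lema}
\label{lem:shell}
Let Assumption~\ref{as:A} and \eqref{eq:guas} hold. Fix a feedback and $\rho\in\Ki$. Suppose that for each $j\in\Z$ there are $C_j>0$ and continuous functions $a_i:K_j\to[1,\infty)$, $i\in\Gamma$, with $a_i\equiv1$ unless $\S$ is stretchable, such that
\begin{align}
\label{eq:defect}
\Big|x(t)-x(s)-\int_s^ta_\sigma(x)f_\sigma(x)\Big|\le\frac{\delta_j}2+C_j\int_s^t[u]_{\rho(|x|)}
\end{align}
for every closed-loop solution $x:[s,t]\to K_j$ with $\sigma\in\S$ and $\int_s^ta_\sigma(x)\le T_j$. Then the closed loop is ISS with gain $r\mapsto\beta(4\rho^{-1}(r),0)+4\rho^{-1}(r)$ and iISS, both w.r.t.\ $\S$. The function $\tilde\beta$ depends only on $\beta$.
\end{lema}

The sets $K_j$ form a locally finite family in $\R^n\setminus\{0\}$. Hence, given numbers $N_j\ge1$, there is a continuous $\eps:\R^n\setminus\{0\}\to\R_{>0}$ such that
\begin{align}
\label{eq:eps}
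\eps\le\eps_j:=\frac{\delta_j}{4\sqrt n\,(N_j+3T_j)}\quad\text{on }K_j,\quad\forall j\in\Z.
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:timer}]
a) Take $N_j=1$ and $\eps$ as in \eqref{eq:eps}. For each $i$, apply Lemma~\ref{lem:pin} on $\Omega=\R\times(\R^n\setminus\{0\})$ with
\begin{align*}
z=\begin{bmatrix}\tau\\x\end{bmatrix},\quad F=\begin{bmatrix}1\\f_i(x)\end{bmatrix},\quad G=\begin{bmatrix}0\\g_i(x)\end{bmatrix},
\end{align*}
and the functions $\rho(|x|)$ and $\eps(x)$. Condition \eqref{eq:clock} holds with $c=[1\ 0]$. For $\nu=1,2,\dots$, let $k_i^\nu$ be the feedback obtained for $\eta=2^{-\nu}\eps$. The function $C$ does not depend on $\nu$. Define
\begin{align*}
k(\tau,x,i)=k_i^\nu(\{\tau\},x)\quad\text{if }2^{-\nu}\le\{\tau\}<2^{1-\nu},
\end{align*}
and $k=0$ if $\{\tau\}=0$ or $x=0$. The bound $|k|\le3\sqrt m\,\rho(|x|)$ gives continuity at $x=0$.

Let $x:[s,t]\to K_j$ be a closed-loop solution with $t-s\le T_j$. Cut $[s,t]$ at the finitely many instants where $\{\tau_\sigma\}=0$. These include all switches. Cut each resulting interval according to the value of $\nu$, and add up the estimates \eqref{eq:pin}.

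On an interval of length $\ell$ that begins with $\{\tau_\sigma\}=0$, only indices with $2^{-\nu}\le\ell$ appear. The terms in $\eta$ then add up to at most $2\eps_j\sum_{2^{-\nu}\le\ell}2^{-\nu}\le4\ell\eps_j$. On the first interval they add up to at most $2\eps_j$. Thus, whatever the number of switches,
\begin{multline*}
\Big|x(t)-x(s)-\int_s^tf_\sigma(x)\Big|\\
\le\sqrt n\,\eps_j(2+6T_j)+C_j\int_s^t[u]_{\rho(|x|)},
\end{multline*}
where $C_j$ bounds $\sqrt n\,C$ on $[0,1]\times K_j$ for all modes. By \eqref{eq:eps}, this is \eqref{eq:defect} with $a_i\equiv1$. Lemma~\ref{lem:shell} applies, and the gain that it provides equals $\gamma$.

b) Let $N_j$ bound the number of parts into which the switches and the integers cut an interval of length at most $T_j$. Construct $k_i^1$ as above, with these $N_j$, and let $k(t,x,i)=k_i^1(\{t\},x)$ for $x\neq0$ and $k(t,0,i)=0$. Adding up \eqref{eq:pin} gives the previous estimate with $N_j+2T_j$ in place of $2+6T_j$. Lemma~\ref{lem:shell} applies again.
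\end{IEEEproof}

\section{Static feedback and stretchability}
\label{sec:static}

We now ask when the redesign can be static, as it is in \cite{sontag89}.

\begin{teo}
\label{thm:static}
Let $\Gamma$ be finite.
\begin{enumerate}[a)]
\item Suppose that $\S$ has an average dwell time and is stretchable. Then every system \eqref{eq:sys} that satisfies Assumption~\ref{as:A} and is 0-GUAS w.r.t.\ $\S$ is made ISS and iISS w.r.t.\ $\S$ by some static feedback that is smooth on $\R^n$ and vanishes near the origin.
\item Suppose that $\S$ has a dwell time, is recurrent and is not stretchable. Then there is a system \eqref{eq:sys} with $n=3$, $m=1$, smooth $f_i$ and locally H\"older $g_i$, which is 0-GUAS w.r.t.\ $\S$ and which no static feedback makes ISS or iISS w.r.t.\ $\S$.
\end{enumerate}
\end{teo}

For a recurrent set with a dwell time, three statements are thus equivalent: every 0-GUAS system satisfying Assumption~\ref{as:A} has a static ISS redesign; every such system has a static iISS redesign; and $\S$ is stretchable.

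\subsection{Sufficiency}

A static feedback has no external clock, and \eqref{eq:clock} can fail where the drift lies in the range of the input matrix. At such points the control can accelerate the state along its orbit until the error is negligible in comparison. The next lemma makes this precise.

\begin{lema}
\label{lem:push}
Let $\Omega\subset\R^n$ be open, and let $f:\Omega\to\R^n$, $g:\Omega\to\R^{n\times m}$ and $\rho,\eps:\Omega\to\R_{>0}$ be continuous, with $\eps\le|f|/2$. There are a continuous $a:\Omega\to[1,\infty)$ and a smooth $k^0:\Omega\to\R^m$ such that $F=f+gk^0$ satisfies
\begin{align}
\label{eq:push}
|F-af|\le a\eps,\qquad |gk^0|\le\eps+4M\rho|g||f|/\eps,
\end{align}
and \eqref{eq:clock} can be met at each point with $G=g$ and with $a\eps$ in place of $\eps$.
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}a)]
Discard the modes that do not occur in $\S$. For any other mode $i$, the word $(i,t)$ lies in $\Lb$ for all large $t$, so $f_i(x)\ne0$ for $x\ne0$. Let $N_j$ bound the number of parts into which the switches cut an interval of length at most $T_j$. Choose $\eps$ satisfying \eqref{eq:eps} and $\eps\le|f_i|/2$ for all $i$. Then choose $\rho\in\Ki$ so small on $(0,1]$ that
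\begin{align}
\label{eq:small}
4M\rho(|x|)|g_i(x)||f_i(x)|\le\eps(x)^2\quad\text{for }0<|x|\le1.
\end{align}
Apply Lemma~\ref{lem:push} to each mode on $\R^n\setminus\{0\}$, obtaining $a_i$, $k_i^0$ and $F_i$. Then apply Lemma~\ref{lem:pin} to $F_i$ and $g_i$, with $a_i\eps$ in place of $\eps$ and with $\eta=\eps$, obtaining $k_i^1$.

The sets $K_j$ that are not contained in the closed unit ball stay away from the origin. Let $\zeta:\R^n\to[0,1]$ be smooth, equal to one on these sets and zero near the origin. Define $k(x,i)=\zeta(x)(k_i^0(x)+k_i^1(x))$. We check \eqref{eq:defect}.

Suppose first that $K_j$ is not contained in the closed unit ball. If $\int_s^ta_\sigma(x)\le T_j$, then $t-s\le T_j$, so the switches cut $[s,t]$ into at most $N_j$ parts. By \eqref{eq:pin} and \eqref{eq:push}, the left-hand side of \eqref{eq:defect} is at most
\begin{align*}
\sqrt n\,\eps_j(2N_j+3T_j)+C_j\int_s^t[u]_{\rho(|x|)},
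\end{align*}
where $C_j$ bounds $\sqrt n\,C$ on $K_j$. This gives \eqref{eq:defect}.

Suppose next that $K_j$ is contained in the closed unit ball. On $K_j$, \eqref{eq:push} and \eqref{eq:small} yield $|g_ik_i^0|\le2\eps$ and $M\rho|g_i|\le\eps$. Hence $|g_i(k+u)|\le3\eps+|g_i|[u]_\rho$, and \eqref{eq:defect} holds for this $j$ with the functions $a_i$ replaced by $1$. Lemma~\ref{lem:shell} completes the proof.
\end{IEEEproof}

\subsection{Necessity}

We construct a system that escapes to infinity if it repeatedly observes words that $\S$ forbids. It measures part of one duration with an actuated coordinate, while no other coordinate moves. A static feedback must either stop that coordinate or let it pass, and in the second case a short input pulse makes it pass at once. Either way, an admissible word is mistaken for a forbidden one.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}b)]
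Let $d$ be a dwell time of $\S$.

\emph{Step 1: a forbidden word.} Some word of $\Lb$ leaves $\Lb$ when one of its pieces is lengthened. Lengthening in small steps, we find $\omega\in\Lb$ and $0<\delta\le d/4$ such that the word $\omega^+$, obtained by adding $\delta$ to one piece of $\omega$, is not in $\Lb$. The complement of $\Lb$ is open, so we may take $\omega\in\L$.

The word $\omega$ occurs at arbitrarily large times in some signal of $\S$. That signal is not eventually constant, since otherwise $\omega^+\in\L$. We can therefore extend an occurrence of $\omega$ on both sides so that the piece to be lengthened is neither first nor last. The lengthened word is still outside $\Lb$, because restrictions of words of $\Lb$ to subintervals belong to $\Lb$.

We keep the names $\omega$ and $\omega^+$ for the extended words. Let $T$ and $T^+=T+\delta$ be their durations. Let the distinguished piece of $\omega$ occupy $[a,a+\ell)$, have mode $i^*$, and be followed by mode $i^+$. Note that $\ell\ge d\ge4\delta$. Put
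\begin{align*}
H=(a+\delta,a+2\delta),\qquad I=[a+\delta/2,a+3\delta].
\end{align*}

\emph{Step 2: two tests that every admissible signal fails.} Choose $\eta>0$ such that $4\eta$ is smaller than $\delta$ and than each piece of $\omega^+$, and such that no word of $\L$ has the modes of $\omega^+$ and durations within $4\eta$ of those of $\omega^+$. Choose a finite subset of $(0,T^+)$ that avoids $I$ and the ends of the pieces of $\omega^+$, has gaps at most $3\delta$, and contains in each piece a point within $\eta$ of each of its two ends.

Let $P^0$ consist of the pairs $(s,\omega^+(s))$ with $s$ in this subset. Let $P^1$ consist of the pairs of $P^0$ to the left of $I$, and of $(a+13\delta/4,i^+)$. Choose $0<\eta_0<\eta$ so that the points of each test are more than $2\eta_0$ away from each other, from $I$, and from the ends of the pieces of $\omega^+$.

We claim that for all $\sigma\in\S$ and $t_0\ge0$, each test contains a pair $(s,i)$ such that $\sigma(t_0+t)\ne i$ whenever $|t-s|\le\eta_0$. Otherwise, pick near each point of the test an instant at which $\sigma$ has the prescribed mode. For $P^0$, consecutive instants are less than $d$ apart and so are separated by at most one switch. Then $\sigma$ contains a word with the modes of $\omega^+$ and durations within $4\eta$ of those of $\omega^+$, which is impossible. For $P^1$, consider the two instants next to $a$ and the last instant. They exhibit two switches less than $4\delta\le d$ apart, which is also impossible.

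Let $\varphi\ge0$ be smooth, with unit integral and support in $[-\eta_0,\eta_0]$. For $\nu=0,1$, let $e_i^\nu(s)$ be the sum of $\varphi(s-\tilde s)$ over the pairs $(\tilde s,\tilde\imath)\in P^\nu$ with $\tilde\imath\ne i$. By the claim,
\begin{align}
\label{eq:loss}
\int_0^{T^+}e^\nu_{\sigma(t_0+s)}(s)\,ds\ge1\quad\forall\sigma\in\S,\ t_0\ge0.
\end{align}
The functions $e^0_i$ and $e^1_i$ agree to the left of $I$ and vanish on $I$.

\emph{Step 3: the system.} Fix smooth, bounded, nonnegative functions on $\R$ as follows.
\begin{itemize}
\item $b\le1$ is supported in the interior of $I$ and equals one on $H$. Put $b_0=\int_{a+2\delta}^{\infty}b>0$.
\item $\lambda\le1$ vanishes on $(-\infty,b_0/2]$ and equals one on $[b_0,\infty)$.
\item $D(p)=\ell+\delta$ for $p\le b_0/2$, and $D(p)=b_0+2\delta-p$ for $b_0\le p\le b_0+3\delta/2$.
\item $\varphi_1$ and $\varphi_2$ have unit integrals and are supported in $(T^+,T^++1)$ and $(T^++1,T^++2)$, respectively.
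\end{itemize}
For $j\ge1$ let $\xi_j=2^{-j}\min\{\eta_0,b_0\}$ and $G_j(s)=\Lambda_j\dist(s,\R\setminus H)^{1/2}$. Take $\Lambda_j$ so large that
\begin{align*}
\int_H\frac{ds}{G_j(s)}\le\xi_j,\qquad e^{-\Lambda_j}(b_0+2\delta)\le\xi_{j+1}.
\end{align*}
\emph{Block $j$} consists of the following data for $0\le s\le T^++2$ and $p\in\R$:
\begin{align*}
F_i(s,p)&=\Big(\frac1{1+D(p)\varphi_1(s)},\ 1_{\{i\ne i^*\}}b(s)-\Lambda_j\varphi_2(s)p\Big),\\
e_i(s,p)&=(1-\lambda(p))e_i^0(s)+\lambda(p)e_i^1(s),\qquad G(s)=G_j(s).
\end{align*}

By recurrence, $\omega$ occurs in some $\sigma^*\in\S$ at times $\theta_1<\theta_2<\cdots$ with $\theta_{j+1}-\theta_j>T^++\ell+2$. Translate block $j$ along the $s$-axis so that it begins at $s_j=\theta_j-(j-1)\ell$. The blocks are disjoint. Outside them put $F_i=(1,0)$ and $e_i=G=0$.

Let $\psi:\R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. With $z=(s,p)$ and $x=(z,y)\in\R^3$, define $f_i$ by
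\begin{align*}
\dot z&=\psi(y)F_i(z)-(1-\psi(y))z,\\
\dot y&=-\psi(y)e_i(z)-(1-\psi(y-1))y.
\end{align*}
Let $g_{i^*}=[G(s)\ 0\ 0]'$, and $g_i=0$ for $i\ne i^*$.

\emph{Step 4: the system is 0-GUAS.} While $y\ge1$, we have $\dot z=F_\sigma(z)$, so $\dot s$ is bounded below by a positive constant. On the first $T^+$ units of a block, $\dot s=1$, and $p$ is constant to the right of $I$. The integral of $e_\sigma$ over this part is thus a convex combination of the two integrals \eqref{eq:loss}. Hence each complete crossing of a block lowers $y$ by at least one. For $0<y\le1$ we have $\dot y\le-y$.

It follows that $y\le1/2$ after a time that is bounded in terms of $|x(t_0)|$ alone. Until then, $|y|$ does not increase, and $|s|$ and $|p|$ grow at most at unit rate. On the forward invariant half-space $y\le1/2$, which is a neighborhood of the origin, $\dot x=-x$. This proves 0-GUAS w.r.t.\ $\S$.

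\emph{Step 5: no static feedback works.} Fix a static feedback $k$, take $\sigma=\sigma^*$, and start at time $\theta_1$ from $(s_1,0,2)$. We construct a solution with $y\equiv2$ that enters block $j$ at a time $\theta_j+o_j$ with $p=p_j$, where
\begin{align}
\label{eq:ind}
|o_j|\le\xi_1+\dots+\xi_{j-1},\qquad0\le p_j\le\xi_j.
\end{align}
The input is zero except where stated.

Assume \eqref{eq:ind} for some $j$, and measure time from $\theta_j$ and position from $s_j$. Since $|o_j|\le\eta_0$, the signal has the prescribed mode near every test point to the left of $I$. The solution thus reaches $H$ in mode $i^*$, with $p=p_j$ and $y=2$. As long as it is in $H$ in this mode, $p$ and $y$ are constant and
\begin{align*}
\dot s=V(s)+G_j(s)u,\quad V(s):=1+G_j(s)k((s_j+s,p_j,2),i^*).
\end{align*}
The function $V$ is continuous and equals one at the ends of $H$. There are two cases.

(i) $V>0$ on $H$. Apply $u=1$ while $s\in H$. The crossing takes a time $\xi\le\xi_j$. At a later position $s$ within $\eta_0$ of a point of $P^0$, the mode is $\omega^+(s+o_j+\xi)$. This is the prescribed mode, because $|o_j+\xi|\le\eta_0$. The mode is $i^*$ throughout $I$, so $p$ remains equal to $p_j$ and $\lambda(p)=0$. Hence $e_\sigma=0$ along the solution. It reaches $T^+$ at time $T+o_j+\xi$ and, since $D(p_j)=\ell+\delta$, it leaves the block at time $T^++\ell+2+o_j+\xi$.

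(ii) $V$ vanishes somewhere in $H$. With $u=0$, there is a solution that remains in $H$ until the switch at time $a+\ell$. Let $s_*$ be its position at that time. The mode is then $i^+$ for a time at least $4\delta$, during which the solution crosses the rest of $I$ and the last point of $P^1$. The coordinate $p$ becomes
\begin{align*}
\tilde p=p_j+b_0+(a+2\delta-s_*)\in[b_0,b_0+3\delta/2].
\end{align*}
Thus $\lambda(\tilde p)=1$, and again $e_\sigma=0$ along the solution. It leaves the block at time
\begin{align*}
a+\ell+(T^+-s_*)+2+D(\tilde p)=T^++\ell+2-p_j.
\end{align*}

In both cases the solution leaves the block with $0\le p\le\xi_{j+1}$. By the choice of $s_{j+1}$, it enters the next block with $o_{j+1}=o_j+\xi$ or $o_{j+1}=-p_j$. This proves \eqref{eq:ind} for $j+1$.

The resulting solution is unbounded. Its input takes values in $\{0,1\}$ and is nonzero on a set of measure at most $\eta_0$. It is therefore bounded and has finite energy for every $\chi\in\K$. The closed loop is neither ISS nor iISS.
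\end{IEEEproof}

\section{Examples}
\label{sec:examples}

In this section $n=2$, $m=1$, $(r,\theta)$ are polar coordinates, and $J$ is the counterclockwise rotation by $\pi/2$.

\subsection{Minimum and maximum dwell times}

The static redesign can fail even when the system is smooth. Let $\S_\eta$ be the set of signals with values in $\{1,2\}$ all of whose intervals of constancy have lengths in $[\pi-\eta,\pi+\eta]$.

\begin{prop}
\label{prop:range}
For every sufficiently small $\eta>0$ there is a planar system \eqref{eq:sys}, with linear $f_i$ and smooth globally Lipschitz $g_i$, which is 0-GUAS w.r.t.\ $\S_\eta$ and which no static feedback makes ISS w.r.t.\ $\S_\eta$.
\end{prop}

\begin{IEEEproof}
Let $Q=\mathrm{diag}(1,2)$ and $\nu=\pi/16$, and let $N\ge4\pi/\eta$ be an even integer. Put
\begin{align*}
f_1&=Jx,& g_1&=\zeta(r)G(\theta)Jx,\\
f_2&=(NQ^{-1}JQ-\eta I)x,& g_2&=0.
\end{align*}
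Here $\zeta$ is smooth, zero near $r=0$ and one for $r\ge1$. The function $G\ge0$ is smooth and $2\pi$-periodic, is supported in $[\nu,8\nu]$ modulo $2\pi$, and equals one on $[2\nu,7\nu]$.

Let $W(x)=\log|Qx|=\log r+h(\theta)$, where $h(\theta)=\frac12\log(1+3\sin^2\theta)$. The function $h$ is $\pi$-periodic and has Lipschitz constant $3/4$. For $v=u=0$, a full interval in mode 1 raises $W$ by at most $3\eta/4$, and one in mode 2 lowers it by at least $\eta(\pi-\eta)$. The system is therefore 0-GUAS for $\eta\le1$.

Fix a static feedback and a radius $r\ge1$. In mode 1, $r$ is constant and $\dot\theta=V(\theta)+G(\theta)u$, where $V=1+Gk$. Write $\|\theta\|=\dist(\theta,\pi\Z)$. We claim that some solution with $0\le u\le5$ satisfies
\begin{align}
\label{eq:gain}
\|\theta(\pi)\|\ge\|\theta(0)\|+\nu.
\end{align}
If $V$ has a zero, start at $0$ with $u=0$; some solution ends in $[\nu,8\nu]$. Otherwise $V>0$. Let $t_1$ and $t_2$ be the times needed to cross $[\nu,2\nu]$ and $[7\nu,8\nu]$ with $u=0$. Let $t_0\le\nu$ be the time needed to cross $[2\nu,7\nu]$ with $u=5$. Apply $u=5$ on the latter arc only.
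\begin{itemize}
\item If $t_1\le4\nu$, start at $\nu+t_1+t_0-\pi$. Then $\|\theta(0)\|\le6\nu$ and $\theta(\pi)=7\nu$.
\item If $t_2\le4\nu$, start at $2\nu$. Then $\theta(\pi)=\pi+8\nu-t_0-t_2$, so $\|\theta(\pi)\|\ge3\nu$.
\item If $t_1,t_2>4\nu$, start at $0$. The angle $8\nu$ is not reached before time $9\nu$, so $\theta(\pi)\in[\nu,\pi-\nu]$.
\end{itemize}
This proves \eqref{eq:gain}. Since $h$ is a strictly increasing function of $\|\theta\|$, this interval in mode 1 raises $W$ by at least an absolute constant $h_0>0$.

We now return to the starting point with $u=0$. Let $\psi(\theta)$ be the continuous polar angle of $Qx$ with $\psi(0)=0$. For $\theta,\tilde\theta\in[-2\pi,2\pi]$, mode 2 carries the ray of angle $\theta$ to the ray of angle $\tilde\theta$ in the admissible time $\pi+(\psi(\tilde\theta)-\psi(\theta))/N$. Such a transfer lowers $W$ by at most $4\eta$.

Consider the cycle that starts on the ray $3\pi/4$, uses mode 1 for a time $\pi+s$ with $|s|\le\eta$, and transfers back to that ray. In mode 1 it avoids the support of $G$. It changes $W$ by $-\frac35s-\pi\eta+O(\eta^2)$, which is a continuous function of $s$. For small $\eta$, one cycle can thus lower $W$ by any amount in $[3\eta,7\eta/2]$, and repeated cycles can lower it by any amount not less than $18\eta$.

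After the interval satisfying \eqref{eq:gain}, transfer to the ray $3\pi/4$ and perform such cycles. Then use mode 1 for a time $\pi$ and transfer to the initial ray. If $26\eta\le h_0$, the cycles can be chosen so that the total change of $W$ is zero. We obtain a periodic solution that passes through radius $r$, with $|u|\le5$ and $\sigma\in\S_\eta$. As $r\ge1$ is arbitrary, the closed loop is not ISS.
\end{IEEEproof}

\subsection{Fast switching}

The average dwell time cannot be omitted from Theorem~\ref{thm:timer}b). The feedback constructed there is continuous in $x$ uniformly in $t$, so it belongs to the class in the next statement.

\begin{prop}
\label{prop:fast}
There are a set $\S$ and a planar polynomial system \eqref{eq:sys} with four modes, 0-GUAS w.r.t.\ $\S$, such that no time-varying feedback that is continuous in $x$ uniformly on bounded time intervals makes it ISS or iISS w.r.t.\ $\S$.
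\end{prop}

\begin{IEEEproof}
Let $\Gamma=\{-1,0,1,2\}$, and
\begin{align*}
f_i=\frac{i\pi}2Jx\ \ (|i|\le1),\quad f_2=Ax,\quad A=\begin{bmatrix}-2&28\\0&-2\end{bmatrix}.
\end{align*}
Let $g_0=|x|^2Jx$, and $g_i=0$ for $i\ne0$. A signal of $\S$ is a succession of cycles of length two. In each cycle, a sign $i\in\{-1,1\}$ and an integer $N\ge1$ are chosen freely. During the first unit of time, modes $0$ and $i$ alternate on intervals of length $1/(2N)$. Then modes $-i$ and $2$ follow, each for a time $1/2$. For $v=u=0$ the rotations cancel and every cycle multiplies the state by $e^{A/2}$. Hence the system is 0-GUAS.

Fix a feedback as in the statement and $\chi\in\K$. Consider a cycle that begins at radius $r\ge2$, and shift time so that it begins at $t=0$. Let $\kappa(t,\theta)$ be $r^2$ times the feedback for mode $0$ on the circle of radius $r$. Let $\theta^*$ solve $\dot\theta^*=\kappa(t,\theta^*)/2$ on $[0,1]$, starting from the current angle. Choose the sign $i$ so that $|\sin(\theta^*(1)-i\pi/4)|\ge1/\sqrt2$.

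Let $w_N$ be the indicator of the first fraction $\pi/(2r^2)$ of each interval in mode $0$. Define $\theta_N$ on $[0,1]$ by $\theta_N(0)=\theta^*(0)$ and
\begin{align*}
\dot\theta_N=\begin{cases}\kappa(t,\theta^*)-ir^2w_N&\text{in mode }0,\\ i\pi/2&\text{in mode }i.\end{cases}
\end{align*}
The terms containing $i$ cancel over each period $1/N$, and the indicator of mode $0$ converges weakly to $1/2$. Hence $\theta_N\to\theta^*$ uniformly. Moreover, $\theta_N$ is a closed-loop solution for the input
\begin{align*}
u=r^{-2}\big(\kappa(t,\theta^*)-\kappa(t,\theta_N)\big)-iw_N
\end{align*}
in mode $0$, with $u=0$ in the other modes. The first term tends to zero uniformly. For large $N$ we therefore have $|u|\le2$ and $\int\chi(|u|)\le(\chi(2)+1)/r^2$ over the cycle, and the state enters mode 2 with $|x_2|\ge r/2$. The cycle then ends at radius at least $(7-1)r/e>2r$.

Repeating the construction gives an unbounded solution whose input is bounded and has finite $\chi$-energy.
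\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

For switched systems satisfying Assumption~\ref{as:A}, stability under any switching constraint can be turned into ISS and iISS with respect to actuator errors by a timer feedback. With an average dwell time a periodic clock is enough. If the constraint is also stretchable, a smooth static feedback is enough. For recurrent constraints with a dwell time, stretchability is exactly the condition under which a static redesign always exists.

These are existence results. The feedbacks oscillate rapidly in the state, and we have not studied their sensitivity to measurement errors. We also do not know whether stretchability remains necessary when the input matrices are required to be locally Lipschitz. Proposition~\ref{prop:range} shows that some condition on the switching signals is still needed in that case.

\appendix

\subsection{Proof of Lemma~\ref{lem:pin}}

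Write $X(z,w)=F(z)+G(z)w$, and call $w$ \emph{admissible} at $z$ if $|w|\le M\rho(z)$. Gradients are row vectors. Let $p$ range over the $2q$ signed coordinate row vectors. We construct $k$ and, for each $p$, a smooth function $U$ such that $|U|\le\eta$ and
\begin{align}
\label{eq:corr}
pGw+\nabla U\,X\le2\eps\quad\text{for }w=k(z)+u,\ |u|\le\rho(z).
\end{align}
In addition, $|\nabla U|$ will have a locally bounded majorant independent of $\eta$.

This suffices. The left-hand side of \eqref{eq:corr} is affine in $u$, so for arbitrary $u$ it is at most $2\eps+(1+|\nabla U|)|G|[u]_\rho$. Take a continuous majorant $C$ of the last coefficient, independent of $\eta$ and $p$. Integrating along a solution and maximizing over $p$ gives \eqref{eq:pin}.

\emph{Step 1: local feedbacks.} Fix $z_0\in\Omega$. Let $F_0,G_0,\rho_0$ be the values at $z_0$, and let $c$ satisfy \eqref{eq:clock} there. Let $e_1,\dots,e_r$ be an orthonormal basis, possibly empty, of the orthogonal complement of $\ker((I-F_0c)G_0)$. The vectors $b_l=(I-F_0c)G_0e_l$ are linearly independent and lie in $\ker c$, while $cF_0=1$. Hence there are row vectors $a_l$ with $a_lF_0=0$, $a_lb_l=1$, and $a_lb_{\tilde l}=0$ for $\tilde l\ne l$. From $G_0=F_0cG_0+\sum_lb_le_l'$ we obtain
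\begin{align*}
a_lX(z_0,w)&=e_l'w,\\
G_0w-\textstyle\sum_lb_la_lX(z_0,w)&=F_0cG_0w.
\end{align*}
Also $cX(z_0,w)>1/2$ for admissible $w$. Choose a basis $c_1,\dots,c_q$ of row vectors sufficiently close to $c$. By continuity, $z_0$ has an open neighborhood $O$, with compact closure in $\Omega$, on which $\frac23\rho_0\le\rho\le\frac54\rho_0$ and, for all admissible $w$ and all $l$,
\begin{gather}
\big|Gw-\textstyle\sum_lb_la_lX\big|\le\eps,\label{eq:loc1}\\
|a_lX-e_l'w|\le\rho_0/4,\qquad c_lX\ge1/4.\label{eq:loc2}
\end{gather}
For $N\ge1$ define the local feedback
\begin{align}
\label{eq:wave}
k_0(z)=-2\rho_0\textstyle\sum_le_l\sin(Na_lz).
\end{align}
On $O$ we have $|k_0|\le3\sqrt m\,\rho$. If $z\in O$, $w=k_0(z)+u$ and $|u|\le\rho(z)$, then $w$ is admissible, and \eqref{eq:loc2} gives
\begin{align}
\label{eq:barrier}
\pm\sin(Na_lz)\ge\tfrac34\quad\Longrightarrow\quad\pm a_lX\le0.
\end{align}
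Finally, take a box $D=\{z:|c_l(z-z_0)|<d\text{ for all }l\}$ whose closure lies in $O$.

The sets $O$ can be taken as small as we wish. Using a compact exhaustion of $\Omega$, select points $z_1,z_2,\dots$ whose boxes $D_j$ cover $\Omega$ and whose neighborhoods $O_j$ form a locally finite family. We omit the index $j$ on $a_l,b_l,c_l$. Let $\psi_j:\Omega\to[0,1]$ be smooth, compactly supported in $O_j$, and equal to one near $\overline D_j$. Put $A_j=\sup_{O_j}M\rho|G|$. None of these choices depends on $\eta$. Now let
\begin{align*}
\mu_j=2^{-j-1}\inf_{O_j}\min\{\eta,\eps\}>0.
\end{align*}

\emph{Step 2: the boundaries of the boxes.} By \eqref{eq:loc2}, every admissible velocity crosses the faces of $D_j$ transversally. We use this to neglect a thin neighborhood of them. For $0<\theta_j\le1$ let $h_j(s)=\theta_j\arctan(s/\theta_j)$. Then $|h_j|\le2\theta_j$, and the derivative of $h_j$ lies in $(0,1]$ and is at least $1/2$ on $[-\theta_j,\theta_j]$. Define
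\begin{align*}
U_j=-8A_j\psi_j\sum_{l=1}^q\sum_\pm h_j\big(c_l(z-z_j)\pm d_j\big).
\end{align*}
Let $Z_j$ be the set of interior points of $\{\psi_j=1\}$ at which some argument $c_l(z-z_j)\pm d_j$ has modulus less than $\theta_j$. This is an open neighborhood of $\partial D_j$. The term of $\nabla U_j$ containing $\nabla\psi_j$ is $O(\theta_j)$. Hence, by \eqref{eq:loc2}, we can fix $\theta_j$ so small that
\begin{align}
\label{eq:wall}
|U_j|\le\mu_j,\qquad\nabla U_jX\le-A_j1_{Z_j}+\mu_j1_{O_j}
\end{align}
for admissible $w$. The gradient of $U_j$ has a bound independent of $\theta_j$.

\emph{Step 3: the interiors.} The open sets $E_j=D_j\setminus\bigcup_{i<j}\overline D_i$ are pairwise disjoint. The set
\begin{align*}
P_j=\overline D_j\setminus\Big(\bigcup_{i<j}D_i\cup\bigcup_{i\ge1}Z_i\Big)
\end{align*}
is a compact subset of $E_j$, and the sets $P_j$ and $Z_j$ together cover $\Omega$. Choose smooth $\phi_j,\phi_j^*:\Omega\to[0,1]$, compactly supported in $E_j$, with $\phi_j=1$ on $P_j$ and $\phi_j^*=1$ on the support of $\phi_j$. Define
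\begin{align*}
k=\textstyle\sum_j\phi_j^*k_j,
\end{align*}
where $k_j$ is \eqref{eq:wave} for $z_j$, with a frequency $N_j$ to be chosen. Then $k$ is smooth and $|k|\le3\sqrt m\,\rho$. From now on $w=k(z)+u$ with $|u|\le\rho(z)$, so $w$ is admissible.

Fix smooth $2\pi$-periodic functions $q_\pm\ge0$ of mean one, supported where $\pm\sin\ge3/4$. Let $Q_\pm$ be periodic primitives of $q_\pm-1$. Given $p$, let $(q_l,Q_l)$ be $(q_+,Q_+)$ if $pb_l\ge0$, and $(q_-,Q_-)$ otherwise. Put
\begin{align*}
W_j=N_j^{-1}\phi_j\textstyle\sum_l(pb_l)Q_l(N_ja_lz).
\end{align*}
On the support of $\phi_j$ we have $k=k_j$, so \eqref{eq:barrier} gives $(pb_l)q_l(N_ja_lz)a_lX\le0$. Together with \eqref{eq:loc1}, this yields
\begin{align*}
\nabla W_jX&=\phi_j\textstyle\sum_l(pb_l)\big(q_l(N_ja_lz)-1\big)a_lX+O(N_j^{-1})\\
&\le\phi_j(\eps-pGw)+O(N_j^{-1}).
\end{align*}
Fix $N_j$ so large that, for every $p$,
\begin{align}
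\label{eq:cell}
|W_j|\le\mu_j,\qquad\phi_jpGw+\nabla W_jX\le\phi_j\eps+\mu_j1_{O_j},
\end{align}
and the term of $\nabla W_j$ containing $\nabla\phi_j$ has norm at most one. Then $\nabla W_j$ also has a bound independent of $\eta$.

\emph{Step 4: summation.} Let $U=\sum_j(U_j+W_j)$. The $j$th term is supported in $O_j$. Hence $|U|\le\eta$, and $|\nabla U|$ has a locally bounded majorant independent of $\eta$. The sum $\sum_j\phi_j$ takes values in $[0,1]$ and equals one outside $\bigcup_jZ_j$, so
\begin{align*}
\big(1-\textstyle\sum_j\phi_j\big)pGw\le\sum_jA_j1_{Z_j}.
\end{align*}
Adding this inequality to \eqref{eq:wall} and \eqref{eq:cell} for all $j$ gives \eqref{eq:corr}.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:shell}}

\emph{Claim:} If a closed-loop solution $x:[s,t]\to K_j$ satisfies
\begin{align}
\label{eq:quiet}
C_j\int_s^t[u]_{\rho(|x|)}\le\delta_j/2
\end{align}
and $|x(s)|\le r_j$, then $t-s<T_j$ and $|x|<R_j$ on $[s,t]$.

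Use $\theta=\int_s^\cdot a_\sigma(x)$ as a new time. In this time no piece of $\sigma$ is shortened, and all are unchanged unless $\S$ is stretchable. Every initial segment of the reparametrized signal is therefore in $\Lb$. The corresponding unforced solution $y$ from $x(s)$ satisfies $|y(\theta)|\le\beta(r_j,\theta)$. By \eqref{eq:defect}, \eqref{eq:quiet} and Gronwall's inequality, $x$ differs from $y$ by at most $\delta_je^{L_jT_j}=r_j/8$ as long as $\theta\le T_j$. Thus $|x|<R_j$ during this period. At $\theta=T_j$ we would have $|x|\le3r_j/8<r_{j-1}$, which is impossible in $K_j$. Hence $t-s\le\theta(t)<T_j$, and the claim follows.

Now let $x$ be a closed-loop solution on $[t_0,t]$. Suppose that $j_0\in\Z\cup\{-\infty\}$ is such that, for every $j\ge j_0$, \eqref{eq:quiet} holds on each subinterval on which $x$ lies in $K_j$. Let $j\ge j_0$ and $|x(s)|\le r_j$. The claim has two consequences.
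\begin{itemize}
\item We have $|x|<R_j$ on $[s,t]$. Otherwise, apply the claim between the first time at which $|x|=R_j$ and the last earlier time at which $|x|\le r_j$.
\item If $s+T_j\le t$, then $|x|\le r_{j-1}$ at some time in $[s,s+T_j]$.
\end{itemize}
For $r>0$ let $J(r)$ be the least $j$ with $r\le r_j$, and define
\begin{align*}
\hat\beta(r,t)=\min\{R_j:j\le J(r),\ T_{j+1}+\dots+T_{J(r)}\le t\}.
\end{align*}
Put $\hat\beta(0,t)=0$ and $R_{-\infty}=0$. Iterating the two consequences gives
\begin{align}
\label{eq:max}
|x(t)|\le\max\{\hat\beta(|x(t_0)|,t-t_0),\,R_{j_0}\}.
\end{align}
The function $\hat\beta$ is nondecreasing in $r$ and nonincreasing in $t$, and it tends to zero as $r\to0$ and as $t\to\infty$. It is therefore majorized by some $\tilde\beta\in\KL$, which depends only on $\beta$.

For ISS, let $\mu$ be the essential supremum of $|u|$ on $[t_0,t]$. We can take $j_0=\inf\{j:\rho(r_{j-1})\ge\mu\}$. If $\mu=0$, then $R_{j_0}=0$. Otherwise $r_{j_0}<4\rho^{-1}(\mu)$, and \eqref{eq:max} gives the stated gain. This bound also proves forward completeness.

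For iISS, choose $\alpha_0\in\Ki$ such that
\begin{align*}
E_j:=\alpha_0(\rho(r_{j-1}))\,\delta_j/(2C_j)\to\infty\quad\text{as }j\to+\infty,
\end{align*}
and let $\chi(r)=r\alpha_0(r)$. On $K_j$ we have $[u]_{\rho(|x|)}\le\chi(|u|)/\alpha_0(\rho(r_{j-1}))$. With $E=\int_{t_0}^t\chi(|u|)$, we can therefore take $j_0=\inf\{j:E\le E_i\text{ for all }i\ge j\}$. The number $R_{j_0}$ is finite and nondecreasing in $E$. It tends to zero with $E$, because $\inf_{i\ge j}E_i>0$ for each $j$. Hence $R_{j_0}\le\alpha(E)$ for some $\alpha\in\K$, and \eqref{eq:max} is an iISS estimate.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:push}}

Define the continuous functions
\begin{align*}
\mu&=\Big(\frac{\eps^2}{2M\rho|f|}\Big)^2,& \Lambda&=\frac{4M\rho|g|}\eps,\\
w&=(g'g+\mu I)^{-1}g'f,& b&=f-gw.
\end{align*}
Then $g'b=\mu w$ and $|gw|\le|f|$. Choose a continuous $\lambda$ with $0\le\lambda\le\Lambda$, such that $\lambda=\Lambda$ where $|b|\le\eps/2$ and $\lambda=0$ where $|b|\ge\eps$. Put $a=1+\lambda$.

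Consider first $k^0=\lambda w$, so that $F=af-\lambda b$. Both inequalities in \eqref{eq:push} hold strictly, and $\frac12a|f|\le|F|\le\frac32a|f|$. We show that at each point there is $c$ with
\begin{align}
\label{eq:cc}
cF=1,\qquad M\rho|cg|\le\frac\eps{2|f|}.
\end{align}
If $|b|\le\eps/2$, take $c=F'/|F|^2$. Then $|cg|\le2|g|/((1+\Lambda)|f|)$, which gives \eqref{eq:cc}. If $|b|>\eps/2$, note that
\begin{align*}
b'F=|b|^2+a\mu|w|^2\ge2\sqrt\mu\,|b||w|,
\end{align*}
and take $c=b'/(b'F)$. Then $|cg|=\mu|w|/(b'F)\le\sqrt\mu/\eps$, which again gives \eqref{eq:cc}. From \eqref{eq:cc} we get $M\rho|cg|\le1/4$ and $M\rho|cg||F|\le\frac34a\eps$, so \eqref{eq:clock} holds as required.

All these inequalities are strict. After rescaling $c$ to restore $cF=1$, they persist at nearby points and for nearby values of $k^0$. Hence there is a positive continuous function on $\Omega$ such that they hold for every function whose pointwise distance to $\lambda w$ is less than it. A partition of unity provides a smooth $k^0$ of this kind.\hfill\IEEEQED

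\end{document}
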